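# Sharp Coverage-Gap Bounds for Data-Dependent Hyperrectangular Conformal Prediction Regions under Non-exchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

A hyperrectangular conformal prediction region has one threshold for each of $m$ outputs, and tuning these thresholds on calibration data reduces its volume. For non-exchangeable data, Schlembach et al. (2026) bound the resulting coverage gap, provided that the significance levels obey Boole's inequality and are tuned on a separate part of the calibration set. Their bound sums total variation distances over the outputs and can be vacuous under serial dependence. We first show that, under the same assumptions, this sum can be capped by a single distance. We then drop both the split and Boole's inequality. For every rule whose weighted calibration error is at most $\epsilon$, the coverage gap is at most $(D+c\sqrt{2v\epsilon})/(1-\sqrt{v/\epsilon})$. Here $v<\epsilon$ is $m$ divided by an effective calibration set size, $D$ is a one-sided measure of drift and dependence, and $c=\min\{\sqrt2,1+4\sqrt\epsilon\}$. The bound is asymptotically exact, including its constant. It is attained by the volume-minimising method `DCP-MT` and, under serial dependence, by `WDCP-MT` in spite of its random split.

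**Keywords:** Inductive conformal prediction; multi-target regression; coverage gap; data-dependent significance levels; stochastic orders.

## 1. Introduction

Conformal prediction for several outputs is easiest to read when it returns one interval per output. The error budget must then be shared between the intervals. `DCP-MT` shares it so as to minimise the volume of the region (Schlembach et al., 2025), whereas `Max-Rank` takes advantage of intervals that fail together (Timans et al., 2025).

Schlembach et al. (2026) extend both methods to non-exchangeable data by the reweighting of Barber et al. (2023), obtaining `WDCP-MT` and `WMax-Rank`. Their Theorem 1 bounds the coverage gap of methods based on Boole's inequality, and they point out three limitations. The bound grows with the number of outputs. It excludes levels tuned on the scores that form the region. Finally, it can be vacuous when serial dependence carries the tuning noise across the calibration split.

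We resolve these three points as follows.

- Under the original assumptions, we prove a bound that is never larger than the original one and can be smaller by a factor $m$ (Theorem 1).
- Our main result bounds the coverage gap of **every** data-dependent hyperrectangle, for arbitrary fixed weights and an arbitrary joint distribution of the scores (Theorem 2). The price of tuning is explicit and has no logarithmic factor.
- We prove that `DCP-MT` and `WDCP-MT` attain this bound asymptotically (Theorem 3). For independent and identically distributed (i.i.d.) scores with equal weights, the worst-case price of tuning is thus $(1+o(1))\sqrt{2m\epsilon/n}$ as $\epsilon\to0$, $m\to\infty$ and $\epsilon n/m\to\infty$.

Section 2 fixes the notation and reviews earlier work. Sections 3 to 5 present the three theorems, Section 6 discusses them, and Section 7 concludes. The appendices contain the complete proofs of Theorems 2 and 3.

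## 2. Background

This section introduces the prediction regions, the bound to be improved, and the closest related results.

### 2.1. Hyperrectangular Prediction Regions

Let $(\mathbf X^{(i)},\mathbf Y^{(i)})$ be the calibration instances for $i\le n$ and the test instance for $i=n+1$. Score functions $\mathsf S_j$, such as absolute residuals, give vectors $\mathbf B^{(i)}\in\mathbb R^m$ with entries $B^{(i)}_j=\mathsf S_j(\mathbf X^{(i)},Y^{(i)}_j)$. All probabilities are conditional on the data used to train the underlying model.

A vector $q\in[-\infty,+\infty]^m$ defines the region $\{\mathbf y:\mathsf S_j(\mathbf X^{(n+1)},y_j)\le q_j\text{ for all }j\}$. This region misses the true label exactly when $\mathbf B^{(n+1)}$ lies in

$$A(q)=\{b\in\mathbb R^m: b_j>q_j\text{ for some }j\}.$$

For random thresholds $\hat q$, write $p=\mathsf P(\mathbf B^{(n+1)}\in A(\hat q))$. The *coverage gap* at level $\epsilon\in(0,1)$ is $p-\epsilon$.

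### 2.2. Reweighting with a Calibration Split

A split $\sigma=(E,O)$ partitions $\{1,\dots,n\}$ into a selection set $E$, which may be empty, and a set $O$. Let $\tilde w^{(i)}$ be non-negative weights $w^{(i)}$ normalised over $O\cup\{n+1\}$. Given levels $\epsilon_j$, the thresholds are the weighted quantiles

$$\hat q_j=\mathsf Q_{1-\epsilon_j}\Big(\sum_{i\in O}\tilde w^{(i)}\delta_{B^{(i)}_j}+\tilde w^{(n+1)}\delta_{+\infty}\Big).\tag{1}$$

Schlembach et al. (2026) make four assumptions.

- **(A1)** The training data contain no calibration or test instance.
- **(A2)** The weights are deterministic, and $w^{(n+1)}>0$ is the largest of them.
- **(A3)** The split is independent of the scores.
- **(A4)** The levels depend only on $\sigma$ and the scores in $E$, and $\sum_j\epsilon_j\le\epsilon$. A failed selection returns the whole output space, which corresponds to $\epsilon_j=0$ for all $j$.

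Consider the array formed by all scores in $E$ and the $j$th scores in $O\cup\{n+1\}$. Let $\Delta_{ij}(\sigma)$ be the total variation distance between its laws before and after swapping instances $i$ and $n+1$. Their Theorem 1 states that

$$p-\epsilon\le\mathsf E_\sigma\sum_{i\in O}\tilde w^{(i)}\sum_{j=1}^m\Delta_{ij}(\sigma).\tag{2}$$

### 2.3. Tuning on the Calibration Set and Serial Dependence

For i.i.d. data, uniform convergence bounds the price of tuning by a multiple of $\sqrt{m/n}$ (Bai et al., 2022; Zeng et al., 2025). Xu et al. (2025) obtain the order $\sqrt{\log n/n}$ when levels are allocated among a fixed number of scores. Localised empirical process bounds (Giné and Koltchinskii, 2006; Goix et al., 2015) and sampling-and-discarding bounds (Campi and Garatti, 2011) gain a factor $\sqrt\epsilon$, but incur a logarithmic factor or a higher power of $m$. Particular constructions are valid without a split under exchangeability (Fan and Sesia, 2025; Lützow et al., 2026; Rousseau and Messoudi, 2026).

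For a scalar score and a fixed level, Oliveira et al. (2024) and Barber and Pananjady (2025) treat mixing time series. The latter obtain a gap of order $\tau/n$ for a dependence range $\tau$. Theorem 3 shows that this fast rate does not extend to tuned levels.

## 3. Coverage Gap with a Calibration Split

Let $\Delta_i$ be the total variation distance between the laws of $(\mathbf B^{(1)},\dots,\mathbf B^{(n+1)})$ before and after swapping instances $i$ and $n+1$. We use the swap argument of Barber et al. (2023), and allow Boole's inequality to be applied either before or after the swap.

**Theorem 1.** *Under (A1)–(A4), the thresholds (1) satisfy*

$$p-\epsilon\le\mathsf E_\sigma\sum_{i\in O}\tilde w^{(i)}\min\Big\{\Delta_i,\ \sum_{j=1}^m\Delta_{ij}(\sigma)\Big\}.\tag{3}$$

**Proof.** By (A3) we may fix $\sigma$. Put $I=O\cup\{n+1\}$ and

$$T_{ij}=\sum_{k\in I}\tilde w^{(k)}\mathbf 1\{B^{(k)}_j\ge B^{(i)}_j\}.$$

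The event $F_j=\{B^{(n+1)}_j>\hat q_j\}$ equals $\{T_{n+1,j}\le\epsilon_j\}$. Let $F^i_j$ be this event evaluated after swapping $i\in I$ with $n+1$.

The swap leaves $\epsilon_j$ unchanged by (A4). By (A2), the swapped value of $T_{n+1,j}$ is at least $T_{ij}$, so $F^i_j\subseteq\{T_{ij}\le\epsilon_j\}$. The indices with $T_{ij}\le\epsilon_j$ have total weight at most $\epsilon_j$, as is seen from the one with the smallest $j$th score. Hence

$$\sum_{i\in I}\tilde w^{(i)}\sum_j\mathsf P(F^i_j)\le\epsilon .$$

For every $i\in I$ we have both

$$p\le\sum_j\mathsf P(F_j)\le\sum_j\mathsf P(F^i_j)+\sum_j\Delta_{ij}(\sigma)
\qquad\text{and}\qquad
p\le\mathsf P\Big(\bigcup_jF^i_j\Big)+\Delta_i\le\sum_j\mathsf P(F^i_j)+\Delta_i .$$

The distances vanish for $i=n+1$. Take the smaller bound for each $i$, and average over $i$ with the weights $\tilde w^{(i)}$ and then over $\sigma$. ∎

If the $m$ scores are strictly increasing functions of one another, then $\Delta_{ij}=\Delta_i$, and (3) is $m$ times smaller than (2).

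Swap distances cannot give a useful bound once (A4) is dropped. Let $m\ge2$ divide $n+1$, and let the score vectors be a uniformly random ordering of $(n+1)/m$ copies of each unit vector. All swap distances are zero, but the calibration set reveals the coordinate $j$ in which the test score is one. With equal weights, assigning the whole budget $\epsilon=1/m$ to that coordinate gives $\hat q_j=0$ and $p=1$. The next section therefore uses a different measure of non-exchangeability.

## 4. Coverage Gap without a Calibration Split

### 4.1. Setting

From now on, $\hat q$ is an arbitrary random vector in $[-\infty,+\infty]^m$. Fix weights $a_1,\dots,a_n\ge0$ with sum one. The joint and dimension-wise calibration errors are

$$L(q)=\sum_{i=1}^na_i\mathbf 1\{\mathbf B^{(i)}\in A(q)\},\qquad L_j(q)=\sum_{i=1}^na_i\mathbf 1\{B^{(i)}_j>q_j\}.$$

A set $U$ is *increasing* if $b\in U$ and $b'\ge b$ coordinatewise imply $b'\in U$. For distributions $P$ and $Q$, let

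$$\mathsf d_\uparrow(P,Q)=\sup\{P(U)-Q(U):U\text{ open and increasing}\}.$$

Then $0\le\mathsf d_\uparrow\le\mathsf d_{\mathsf{TV}}$. On the real line, $\mathsf d_\uparrow$ is the one-sided Kolmogorov distance.

Choose any reference distribution $\mu$ on $\mathbb R^m$ and any partition of $\{i:a_i>0\}$ into $\tau$ non-empty classes. For a time series, the residue classes modulo $\tau$ are natural. Let $P_i$ be the conditional law of $\mathbf B^{(i)}$ given the scores of the earlier members of its class, and let $P_{n+1}$ be the conditional law of $\mathbf B^{(n+1)}$ given $\hat q$. Define

$$D=\mathsf E\,\mathsf d_\uparrow(P_{n+1},\mu)+\sum_{i:a_i>0}a_i\,\mathsf E\,\mathsf d_\uparrow(\mu,P_i),\qquad v=m\tau\sum_{i=1}^na_i^2.\tag{4}$$

Let $D_j$ be defined like $D$, using the $j$th marginals of the same laws. The terms of $D$ are one-sided relatives of the dependence coefficients of Dedecker and Prieur (2005). For equal weights, $v=m\tau/n$.

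### 4.2. Coverage Gap of Arbitrary Hyperrectangles

**Theorem 2.** *Let $v<\epsilon<1$ and $c(\epsilon)=\min\{\sqrt2,\,1+4\sqrt\epsilon\}$. The following bounds hold for every joint distribution of the scores and $\hat q$.*

*(i) Joint bound:*

$$p-\epsilon\le\frac{\big(\mathsf EL(\hat q)-\epsilon+D+c(\epsilon)\sqrt{2v\epsilon}\,\big)_+}{1-\sqrt{v/\epsilon}}.\tag{5}$$

*(ii) Dimension-wise bound:*

$$p-\epsilon\le\frac{\big(\sum_j\mathsf EL_j(\hat q)-\epsilon+\sum_jD_j+\sqrt{2v\epsilon}\,\big)_+}{1-\sqrt{v/\epsilon}}.\tag{6}$$

Appendix A gives the proof. Its central step controls the largest excess of $(1-\theta)\mu(A(q))$ over the calibration error, for a small $\theta>0$. Adding one output dimension increases this excess by at most an independent exponential variable, in increasing convex order, however the outputs depend on each other.

### 4.3. Consequences for the Correction Methods

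**Methods covered.** Fix the split, and take $a_i$ proportional to $w^{(i)}$ on $O$ and zero elsewhere. The thresholds (1) satisfy $L_j(\hat q)\le\epsilon_j$. Thus $L(\hat q)\le\sum_jL_j(\hat q)\le\epsilon$ for every allocation that obeys Boole's inequality, however it was selected. `WMax-Rank` also satisfies $L(\hat q)\le\epsilon$, because it covers every calibration instance whose maximum rank is at most its weighted quantile. One may even compute several such regions and report the smallest.

**Validity without a split.** If $D=0$, as for i.i.d. scores and thresholds computed from the calibration set, then every rule with

$$L(\hat q)\le\epsilon-c(\epsilon)\sqrt{2v\epsilon}$$

has coverage at least $1-\epsilon$. For methods based on Boole's inequality, the budget $\sum_j\epsilon_j\le\epsilon-\sqrt{2v\epsilon}$ suffices.

**Drift and serial dependence.** Write $\mathcal L$ for the law of a random vector, and let

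$$\beta(\tau)=\max_s\,\mathsf E\,\mathsf d_{\mathsf{TV}}\big(\mathcal L(\mathbf B^{(s)}\mid\mathbf B^{(r)},r\le s-\tau),\ \mathcal L(\mathbf B^{(s)})\big).$$

Suppose that $\hat q$ is computed from the scores up to time $n+1-\tau$. Take the residue classes modulo $\tau$ and $\mu=\mathcal L(\mathbf B^{(n+1)})$. The triangle inequality and the convexity of $\mathsf d_{\mathsf{TV}}$ give

$$D\le2\beta(\tau)+\sum_ia_i\,\mathsf d_\uparrow\big(\mathcal L(\mathbf B^{(n+1)}),\mathcal L(\mathbf B^{(i)})\big).$$

There is no sum over the outputs, and drift towards stochastically smaller scores costs nothing.

For the thresholds (1), only the *selection of the levels* has to omit the last $\tau-1$ instances. Suppose that these have total weight $\omega<1$. Let $q'_j$ be the smallest threshold that is exceeded by earlier instances of total weight at most $\epsilon_j$. Then $q'\le\hat q$, and Theorem 2 applies to $q'$ with the weights renormalised over the earlier instances and $\sum_jL_j(q')\le\epsilon/(1-\omega)$.

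## 5. Worst-Case Coverage Gap of DCP-MT and Weighted DCP-MT

With equal weights and even $n$, `WDCP-MT` draws a uniformly random split with $|E|=|O|$. It chooses integers $r_j\ge1$ with $\sum_jr_j\le\epsilon(|E|+1)$ that minimise the product, over $j$, of the $r_j$th largest $j$th score in $E$. It then returns the $r_j$th largest $j$th score in $O$ as $\hat q_j$. `DCP-MT` uses the whole calibration set for both steps.

Let $J$ be uniform on $\{1,\dots,m\}$, and let $V$ be independent of $J$ and uniform on $(0,1)$. Let $\mu$ be the law of the vector with entry $e^{1-V}$ in coordinate $J$ and entry $1$ elsewhere. The calibration set consists of $N$ independent draws from $\mu$, each repeated in a block of length $t$, so that $n=tN$. The test score is independent of these and has law $(1-\gamma)\mu+\gamma\delta_{(3,1,\dots,1)}$. For $q\in[1,e]^m$,

$$\mu(A(q))=1-\frac1m\sum_{j=1}^m\log q_j.\tag{7}$$

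In this model, minimising the volume is therefore the same as maximising the error probability under $\mu$.

**Theorem 3.** *Let $\epsilon\to0$, $m\to\infty$ and $\epsilon N/m\to\infty$, with $\gamma\in[0,1]$ arbitrary. Then*

$$p-\epsilon=(1+o(1))\Big(\gamma+\sqrt{2m\epsilon/N}\Big)\tag{8}$$

*in each of the following cases.*

*(i) The method is `DCP-MT`, and $t\ge1$ is arbitrary.*

*(ii) The method is `WDCP-MT`, and $t\ge N^4$ is even.*

Appendix B gives the proof. The upper bound in (8) is Theorem 2 with $D=\sum_jD_j=\gamma$ and $v=(1+o(1))m/N$. Hence the coefficients of both terms in (5) and (6) are asymptotically optimal.

## 6. Discussion

Theorems 1 and 2 complement each other. Theorem 1 supersedes (2) and is preferable when a split is used and the scores are nearly exchangeable, since it contains no price for tuning. Theorem 2 also covers methods without a split and strongly dependent scores.

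Theorem 3(ii) quantifies the leakage described in Remark S5 of Schlembach et al. (2026). In this example, a calibration score equals its copies before a swap, but does so with probability at most $1-1/m$ afterwards. Thus $\sum_j\Delta_{ij}\ge1$, and (2) is vacuous. Theorem 2 gives the true gap to first order. That gap is the same as without a split, so random splitting offers no first-order protection against long runs of repeated scores.

The correction in Theorem 2 guards against the worst rule and the worst distribution, and it can be conservative on benign data. Its optimality is established only in the limit of Theorem 3. Like the distances in (2), $D$ must be bounded through assumptions on the process, although $v$ is known once $\tau$ is chosen.

## 7. Conclusion

The coverage gap of a data-dependent hyperrectangle is controlled by a one-sided discrepancy and an explicit price for tuning, without a calibration split or Boole's inequality. Existing volume-minimising methods attain both terms asymptotically. The best constants for fixed $m$ and $\epsilon$ remain open, and the corrected methods have not been evaluated empirically here.

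## Appendix A. Proof of Theorem 2: Coverage Gap of Arbitrary Hyperrectangles

Fix a finite set $\mathcal G\subset\mathbb R\cup\{+\infty\}$ that contains $+\infty$, and let $\mathcal Q=\mathcal G^m$. Write $X\preceq Y$ if $\mathsf E\varphi(X)\le\mathsf E\varphi(Y)$ for every non-decreasing convex $\varphi$ of at most quadratic growth. This order is preserved when an independent exponential variable is added to both sides. Let $G_m$ be a sum of $m$ independent standard exponential variables.

### A.1. Comparison Lemma

The following lemma is a case of the closure of the upper orthant order under convolution (Shaked and Shanthikumar, 2007, Section 6.G).

**Lemma S1.** *Let $\mathcal A$ be finite, and let $(\xi_i)$ and $(\zeta_i)$ be two finite sequences of independent random functions $\mathcal A\to\{0,1\}$. Suppose that*

$$\mathsf P(\xi_i=1\text{ on }S)\ge\mathsf P(\zeta_i=1\text{ on }S)$$

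*for every $i$ and every non-empty $S\subseteq\mathcal A$. Then, for $x:\mathcal A\to\mathbb R$ and $c_i>0$, the variable $\max_A[x(A)-\sum_ic_i\xi_i(A)]$ is stochastically at most $\max_A[x(A)-\sum_ic_i\zeta_i(A)]$.*

**Proof.** Take the two sequences independent, and replace $\xi_i$ by $\zeta_i$ one index at a time. Given the other terms, the event that the maximum is at most a given number has the form $\{c_i\xi_i(A)\ge y(A)\text{ for all }A\}$. This event is empty if some $y(A)>c_i$. Otherwise it equals $\{\xi_i=1\text{ on }S\}$ with $S=\{A:y(A)>0\}$. In neither case does the replacement increase its probability. ∎

### A.2. Maximal Inequality for Independent Scores

Adler and Brown (1986) used Slepian's inequality to compare the Gaussian limit of a multivariate empirical distribution function with an extremal case. Step 2 below is a finite-sample comparison in that spirit. Step 3 is related to the comparison for negatively associated variables of Shao (2000), and Step 4 is the martingale argument of Kingman (1964).

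**Proposition S2.** *Let $\tilde{\mathbf B}^{(i)}$, $i\in I$, be independent with law $\mu$, where $I$ is finite and non-empty. For $a_i>0$, put $\alpha=\sum_{i\in I}a_i$ and $\rho=\sum_{i\in I}a_i^2$. For $\theta>0$ and $0<\ell\le1$,*

$$Z=\max_{q\in\mathcal Q:\ \mu(A(q))\le\ell}\Big[(\alpha-\theta)\mu(A(q))-\sum_{i\in I}a_i\mathbf 1\{\tilde{\mathbf B}^{(i)}\in A(q)\}\Big]\ \preceq\ \frac{(1+\ell)\rho}{2\theta}\,G_m .$$

*If $m=1$, the factor $1+\ell$ can be omitted.*

**Proof.** *Step 1: thinning.* Put $\pi=1/(1+\ell)$ and $c_i=a_i/\pi$. Let $T_i$ be independent Bernoulli variables with mean $\pi$, independent of the scores. For $k=0,\dots,m$, let $\mathcal A_k$ consist of those sets $\{b:b_j>q_j\text{ for some }j\le k\}$, $q\in\mathcal Q$, that have measure at most $\ell$. Define

$$Z_k=\max_{A\in\mathcal A_k}\Big[(\alpha-\theta)\mu(A)-\sum_ic_iT_i\mathbf 1\{\tilde{\mathbf B}^{(i)}\in A\}\Big].$$

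Then $Z_0=0$, and Jensen's inequality, applied conditionally on the scores, gives $Z\preceq Z_m$. With $\lambda=2\theta\pi/\rho$, it therefore suffices to prove

$$Z_k\preceq Z_{k-1}+G_1/\lambda,\qquad G_1\text{ independent of }Z_{k-1}.\tag{S1}$$

*Step 2: separating one dimension.* For each $A\in\mathcal A_k$, fix a representation $A=A'\cup C_A$ with $A'\in\mathcal A_{k-1}$ and $C_A=\{b:b_k>q_k\}$. Let $s(A)=\mu(C_A\setminus A')$, so that $s(A)\in[0,\ell]$ and $\mu(A)=\mu(A')+s(A)$. With further independent variables $V_i$, uniform on $(0,\ell)$, put

$$\xi_i(A)=T_i\mathbf 1\{\tilde{\mathbf B}^{(i)}\in A\},\qquad
\zeta_i(A)=T_i\mathbf 1\{\tilde{\mathbf B}^{(i)}\in A'\}+(1-T_i)\mathbf 1\{V_i\le s(A)\}.$$

Let $S\subseteq\mathcal A_k$ be non-empty. The sets $C_A$ are nested, so some $A_*\in S$ has the smallest one. The sets $\bigcap_{A\in S}A'$ and $C_{A_*}\setminus A'_*$ are disjoint, and both lie in $\bigcap_{A\in S}A$. Since $(1-\pi)/\ell=\pi$,

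$$\mathsf P(\xi_i=1\text{ on }S)=\pi\mu\Big(\bigcap_{A\in S}A\Big)\ge\pi\mu\Big(\bigcap_{A\in S}A'\Big)+\pi\min_{A\in S}s(A)=\mathsf P(\zeta_i=1\text{ on }S).$$

Apply Lemma S1, and then maximise over $A'$ and $s(A)$ separately. This gives $Z_k\preceq Z_{k-1}+R$, where

$$R=\max_{s\in\mathcal S}\Big[(\alpha-\theta)s-\sum_ic_i(1-T_i)\mathbf 1\{V_i\le s\}\Big]$$

and $\mathcal S=\{s(A):A\in\mathcal A_k\}$ contains $0$.

*Step 3: passing to Poisson processes.* In $R$, instance $i$ contributes the point measure $(1-T_i)\delta_{V_i}$. We replace these measures, one at a time, by Poisson processes $\Pi_i$ of intensity $\pi$ on $(0,\ell)$, independent of everything else. We show that no replacement decreases $\mathsf E\varphi(Z_{k-1}+R)$.

Condition on the scores and on all variables with an index other than $i$. Let $z$ and $r$ be the values of $Z_{k-1}$ and $R$ when the terms of instance $i$ are omitted. Then $Z_{k-1}=z-T_id_0$ for some $d_0\ge0$. Let $r(u)$ be the maximum that defines $r$, restricted to $s<u$. A single point of instance $i$ at $u>0$ lowers $r$ by

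$$d(u)=\min\{c_i,\ r-r(u)\}.$$

Points $u_1\le\dots\le u_K$ together lower $r$ by at most $\sum_ld(u_l)$. This is clear if every $d(u_l)$ equals $c_i$. Otherwise, let $l$ be the first index with $d(u_l)<c_i$. At most $l-1$ of the points affect any $s<u_l$, so the new maximum is at least

$$r(u_l)-(l-1)c_i=r-\sum_{l'\le l}d(u_{l'}).$$

The function $\psi(x)=\varphi(z+r)-\varphi(z+r-x)$ is non-decreasing and concave, with $\psi(0)=0$. It is therefore subadditive on $[0,\infty)$. Before the replacement, the conditional expectation of $\varphi(Z_{k-1}+R)$ equals

$$\varphi(z+r)-\pi\psi(d_0)-\pi\int_0^\ell\psi(d(u))\,du.$$

After the replacement, it is at least

$$\varphi(z+r)-\mathsf E\Big[T_i\psi(d_0)+\sum_{u\in\Pi_i}\psi(d(u))\Big],$$

which is the same number. Hence $Z_k\preceq Z_{k-1}+R^*$, where

$$R^*=\max_{s\in\mathcal S}X(s),\qquad X(s)=(\alpha-\theta)s-\sum_ic_i\Pi_i((0,s]),$$

and $R^*$ is independent of $Z_{k-1}$.

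*Step 4: one dimension.* The process $X$ has stationary independent increments. Since $e^{-x}-1\le-x+x^2/2$ for $x\ge0$,

$$\log\mathsf Ee^{\lambda X(s)}=s\Big[\lambda(\alpha-\theta)+\pi\sum_i(e^{-\lambda c_i}-1)\Big]\le s\Big[-\lambda\theta+\frac{\lambda^2\rho}{2\pi}\Big]=0.$$

Thus $e^{\lambda X}$ is a non-negative supermartingale starting at one, and $\mathsf P(R^*\ge x)\le e^{-\lambda x}$. This proves (S1).

If $m=1$, the sets $A(q)$ are nested. Their indicators then have the same joint law as $\mathbf 1\{V_i\le\mu(A(q))\}$ with $V_i$ uniform on $(0,1)$. No thinning is needed, and Steps 3 and 4 apply on $(0,1)$ with $c_i=a_i$, intensity one and $z=d_0=0$. ∎

### A.3. Coupling with Independent Scores

We use the following finite form of the theorem of Strassen (1965). For laws $\nu,\nu'$ on a finite partially ordered set, the minimum of $\mathsf P(X\not\le X')$ over couplings of $X\sim\nu$ and $X'\sim\nu'$ equals the maximum of $\nu(U)-\nu'(U)$ over increasing sets $U$.

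**Lemma S3.** *On an enlarged probability space, there are vectors $\tilde{\mathbf B}^{(i)}$ with law $\mu$, independent within each class, and events $F_i$ with $\mathsf P(F_i)\le\mathsf E\,\mathsf d_\uparrow(\mu,P_i)$, such that*

$$\mathbf 1\{\tilde{\mathbf B}^{(i)}\in A(q)\}\le\mathbf 1\{\mathbf B^{(i)}\in A(q)\}+\mathbf 1_{F_i}\qquad\text{for all }q\in\mathcal Q.$$

**Proof.** Let $g(b)_j$ be the number of elements of $\mathcal G$ strictly below $b_j$. For $q\in\mathcal Q$, membership of $b$ in $A(q)$ is a non-decreasing function of $g(b)$. Preimages under $g$ of increasing sets are open and increasing.

Strassen's theorem thus gives a coupling of the images of $\mu$ and $P_i$ under $g$ that violates the order with probability at most $\mathsf d_\uparrow(\mu,P_i)$. We take the optimal coupling of least Euclidean norm, which is a measurable choice. Using fresh randomness, draw its first component $X_i$ given that its second component equals $g(\mathbf B^{(i)})$.

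The earlier variables $X_k$ in the class of $i$ depend only on earlier scores in that class and on independent randomness. Given these variables and scores, $\mathbf B^{(i)}$ still has law $P_i$, so $X_i$ has the image law of $\mu$. The $X_i$ are therefore i.i.d. within each class. Finally, draw $\tilde{\mathbf B}^{(i)}$ from $\mu$ conditioned on $g=X_i$, again with fresh randomness, and put $F_i=\{X_i\not\le g(\mathbf B^{(i)})\}$. ∎

### A.4. Proof of Theorem 2

*Step 1: combining the classes.* For the vectors of Lemma S3, let

$$Z(\theta,\ell)=\max_{q\in\mathcal Q:\ \mu(A(q))\le\ell}\Big[(1-\theta)\mu(A(q))-\sum_ia_i\mathbf 1\{\tilde{\mathbf B}^{(i)}\in A(q)\}\Big]\ \ge0.$$

We treat the classes separately, a standard device for dependent sums (Janson, 2004). Let $\rho_r$ be the sum of $a_i^2$ over class $r$, let $\rho=\sum_r\rho_r$, and put $\theta_r=\theta\rho_r/\rho$. Then $Z(\theta,\ell)$ is at most the sum of the $\tau$ maxima in Proposition S2 with parameters $\theta_r$.

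Each of these is non-negative and $\preceq(1+\ell)\rho\,G_m/(2\theta)$. Since $\mathsf EG_m=m$ and $\mathsf EG_m^2\le2m^2$, linearity and Minkowski's inequality give

$$\mathsf EZ(\theta,\ell)\le\frac{(1+\ell)v}{2\theta},\qquad\mathsf EZ(\theta,1)^2\le\frac{2v^2}{\theta^2}.\tag{S2}$$

*Step 2: choosing $\theta$.* We claim that some $\theta\le\sqrt{v/\epsilon}$, not depending on $\mathcal G$, satisfies

$$\theta\epsilon+\mathsf EZ(\theta,1)\le c(\epsilon)\sqrt{2v\epsilon}.\tag{S3}$$

If $c(\epsilon)=\sqrt2$, take $\theta=\sqrt{v/\epsilon}$ in (S2). Otherwise, take $\theta=\sqrt{v/(2\epsilon)}$ and $\ell=4\sqrt\epsilon<1$. Separating the sets of measure above $\ell$ gives

$$Z(\theta,1)\le Z(\theta,\ell)+\big(Z(\theta/2,1)-\theta\ell/2\big)_+.$$

We have $(x-y)_+\le x^2/(4y)$ for $y>0$, and $v=2\epsilon\theta^2$. By (S2),

$$\mathsf EZ(\theta,1)\le\frac{(1+\ell)v}{2\theta}+\frac{4v^2}{\theta^3\ell}=\theta\epsilon\Big(1+\ell+\frac{16\epsilon}{\ell}\Big)=\theta\epsilon(1+8\sqrt\epsilon).$$

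As $2\theta\epsilon=\sqrt{2v\epsilon}$, this proves (S3).

*Step 3: removing the grid.* Let $M=\sup_q[(1-\theta)\mu(A(q))-L(q)]$, where $q$ ranges over all threshold vectors. Every $q$ is a non-increasing limit of vectors with entries in $\mathbb Q\cup\{+\infty\}$, and the corresponding sets increase to $A(q)$. The supremum may thus be restricted to such vectors. Let $\mathcal G$ increase to $\mathbb Q\cup\{+\infty\}$. Lemma S3, (S3) and monotone convergence give

$$\theta\epsilon+\mathsf EM\le c(\epsilon)\sqrt{2v\epsilon}+\sum_ia_i\,\mathsf E\,\mathsf d_\uparrow(\mu,P_i).$$

*Step 4: the test instance.* The set $A(\hat q)$ is open and increasing, so

$$p\le\mathsf E\mu(A(\hat q))+\mathsf E\,\mathsf d_\uparrow(P_{n+1},\mu).$$

Moreover, $(1-\theta)\mu(A(\hat q))\le L(\hat q)+M$. Together with Step 3, this yields

$$(1-\theta)(p-\epsilon)\le\mathsf EL(\hat q)-\epsilon+D+c(\epsilon)\sqrt{2v\epsilon},$$

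which proves (5).

*Step 5: the dimension-wise bound.* Take $\theta=\sqrt{v/(2\epsilon)}$, and repeat the argument for coordinate $j$ alone. The one-dimensional case of Proposition S2 replaces (S2) by $\mathsf EZ(\theta,1)\le v/(2m\theta)$. Hence

$$(1-\theta)\,\mathsf P(B^{(n+1)}_j>\hat q_j)\le\mathsf EL_j(\hat q)+D_j+\frac{v}{2m\theta}.$$

Sum over $j$, apply Boole's inequality, and subtract $(1-\theta)\epsilon$. Since $\theta\epsilon+v/(2\theta)=\sqrt{2v\epsilon}$, this proves (6). ∎

## Appendix B. Proof of Theorem 3: Worst-Case Coverage Gap

Put $\kappa=\epsilon N/m$ and $K=\lfloor\epsilon N\rfloor-m$. Note that $\kappa\to\infty$ and $\sqrt{m\epsilon/N}=m\sqrt\kappa/N$. Let $M^*$ be the largest value of $\mu(A(q))$ over those $q\in[1,e]^m$ for which at most $K$ of the $N$ independent draws lie in $A(q)$.

### B.1. The Most Optimistic Hyperrectangle

**Lemma S4.** *In the limit of Theorem 3, $\mathsf EM^*\ge\epsilon+(1-o(1))\sqrt{2m\epsilon/N}$.*

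**Proof.** Parametrise $q_j$ by its tail probability $s_j=(1-\log q_j)/m\in[0,1/m]$, and let $N_j(s_j)$ count the draws that exceed $q_j$ in coordinate $j$. The exceedance events of different coordinates are disjoint. Fix $\eta\in(0,1/2)$.

*Step 1: a Brownian calculation.* Let $W$ be a standard Brownian motion. For a finite set $\mathcal U\subset[0,\infty)$ containing $0$, let

$$f(\theta)=\mathsf E\max_{u\in\mathcal U}\,(W(u)-\theta u).$$

Let $u^\circ$ be the almost surely unique maximiser for $\theta_0=1/\sqrt2$. Then $-\mathsf Eu^\circ$ is a subgradient of the convex function $f$ at $\theta_0$.

The variable $\sup_{u\ge0}(W(u)-\theta u)$ is exponential with rate $2\theta$. As $\mathcal U$ increases to a dense set, $f(\theta)$ therefore converges to $1/(2\theta)$, and the subgradients converge to its derivative. Thus $\mathsf Eu^\circ\to1$ and $\mathsf EW(u^\circ)=f(\theta_0)+\theta_0\mathsf Eu^\circ\to\sqrt2$. Fix $\mathcal U$ with

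$$\mathsf Eu^\circ\le1+\eta,\qquad\mathsf EW(u^\circ)\ge\sqrt2-\eta.$$

*Step 2: tuning most coordinates.* Let $m_1=\lfloor(1-\eta)m\rfloor$. For $j\le m_1$, $u\in\mathcal U$ and sufficiently small $\epsilon$, put

$$X_j(u)=\frac{\kappa u-N_j(u\epsilon/m)}{\sqrt\kappa}.$$

Let $u_j$ be the smallest maximiser of $X_j(u)-\theta_0u$, and set $s_j=u_j\epsilon/m$.

By the multinomial central limit theorem, $X_1$ and $X_2$ converge jointly to two independent Brownian motions on $\mathcal U$. Their fourth moments are bounded. The pairs $(u_j,X_j(u_j))$ are exchangeable, so their means converge and their covariances for distinct $j$ tend to zero. Their average therefore converges in $L^2$ to $(\mathsf Eu^\circ,\mathsf EW(u^\circ))$.

The number of draws excluded by these coordinates is

$$H=\kappa\sum_{j\le m_1}u_j-\sqrt\kappa\sum_{j\le m_1}X_j(u_j).$$

Now $H/(m\kappa)$ converges in probability to a number at most $1-\eta^2$, whereas $K/(m\kappa)\to1$. Hence $\mathsf P(H>K)\to0$. On this event, reset all $u_j$ to zero, so that $H=0$. The $L^2$ limit above is unaffected.

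*Step 3: spending the remaining budget.* Give each other coordinate the tail probability $y/(m-m_1)$, where $0\le y\le2\epsilon$. This is admissible once $2\epsilon\le\eta$. The number $N'(y)$ of draws excluded by these coordinates is distributed, as a process, like the number of $N$ independent uniform variables below $y$. Let

$$\Xi=\sup_{y\le2\epsilon}|N'(y)/N-y|.$$

Doob's $L^2$ inequality for the martingale $(N'(y)/N-y)/(1-y)$ gives $\mathsf E\,\Xi\le4\sqrt{\epsilon/N}$.

Choose the largest $y\le2\epsilon$ with $N'(y)\le K-H$. Then $y\ge(K-H)/N-\Xi$, and at most $K$ draws are excluded in total. Consequently,

$$M^*\ge\frac\kappa N\sum_{j\le m_1}u_j+y\ge\frac KN+\frac{\sqrt\kappa}N\sum_{j\le m_1}X_j(u_j)-\Xi.$$

Both $\epsilon-K/N\le(m+1)/N$ and $\mathsf E\,\Xi$ are $o(\sqrt{m\epsilon/N})$. It follows that

$$\mathsf EM^*\ge\epsilon+\big((1-\eta)(\sqrt2-\eta)-o(1)\big)\sqrt{m\epsilon/N}.$$

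Since $\eta$ is arbitrary, the lemma follows. ∎

### B.2. Proof of Theorem 3

Let $q$ attain $M^*$, and let $n_j$ draws exceed $q_j$ in coordinate $j$, so that $\sum_jn_j\le K$. Write $p_0=\mathsf E\mu(A(\hat q))$.

*Step 1: `DCP-MT`.* The ranks $r_j=tn_j+1$ have sum at most $t(K+m)\le\epsilon n$, so they are feasible. Their thresholds are at most $q_j$. By (7), the volume minimiser satisfies $\mu(A(\hat q))\ge M^*$, and hence $p_0\ge\mathsf EM^*$.

*Step 2: `WDCP-MT`.* Put $h=t/2$. Call a split *balanced* if every block has between $h-h/(4N)$ and $h+h/(4N)$ members in $E$. These counts are hypergeometric with mean $h$ and variance at most $t/4$. By Chebyshev's and Boole's inequalities, a split is unbalanced with probability at most $16N^3/t\le16/N$.

Fix a balanced split. Any $k$ blocks then contain between $h(k-1/4)$ and $h(k+1/4)$ members of $E$, and the same holds for $O$. Order the blocks by decreasing $j$th score. Let $s_j(k)$ be the tail probability at the score of the $k$th block, with $s_j(0)=0$. Suppose that the selected rank $r_j$ in $E$ falls in block $k_j$.

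A threshold at most $q_j$ is obtained on $E$ with a rank at most $h(n_j+1/4)+1\le h(n_j+1)$. These ranks have sum at most $\epsilon hN$ and are feasible. By (7),

$$\sum_js_j(k_j)\ge M^*.$$

Moreover, $r_j>h(k_j-5/4)$, which gives $\sum_jk_j\le\epsilon N+3m$. For $k_j\ge2$, the first $k_j-2$ blocks contain at most $h(k_j-7/4)<r_j$ members of $O$. The threshold formed on $O$ therefore has tail probability at least $s_j(k_j-1)$, and

$$\mu(A(\hat q))\ge M^*-\sum_j\big(s_j(k_j)-s_j(k_j-1)\big).\tag{S4}$$

For each $j$, the $s_j(k)$ are distributed like the order statistics of $N$ uniform variables, capped at $1/m$. Each increment thus exceeds $x$ with probability at most $e^{-Nx}$. Put

$$R_j=\max_k\,Nk^{-1/3}\big(s_j(k)-s_j(k-1)\big).$$

Then $\mathsf ER_j^4\le24\sum_{k\ge1}k^{-4/3}<\infty$. By Hölder's inequality, the sum in (S4) is at most

$$\frac1N\Big(\sum_jR_j^{3/2}\Big)^{2/3}(\epsilon N+3m)^{1/3}.$$

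Its expectation is $O(m\kappa^{1/3}/N)=o(\sqrt{m\epsilon/N})$, uniformly over balanced splits. The split is independent of the scores, and $16/N=o(\sqrt{m\epsilon/N})$. Hence $p_0\ge\mathsf EM^*-o(\sqrt{m\epsilon/N})$.

*Step 3: the lower bound.* In both cases, Lemma S4 gives $p_0\ge\epsilon+(1-o(1))\sqrt{2m\epsilon/N}$, and this lower bound tends to zero. The vector $(3,1,\dots,1)$ is never covered, so

$$p=\gamma+(1-\gamma)p_0\ge\epsilon+(1-o(1))\Big(\gamma+\sqrt{2m\epsilon/N}\Big).$$

*Step 4: the upper bound.* For `DCP-MT`, form the classes by position within a block. Then $\tau=t$ and $v=m/N$. For `WDCP-MT` with a fixed balanced split, put equal weights on $O$ and form the classes by position among the members of $O$ in a block. Then $h\le\tau\le h(1+1/(4N))$ and $v=(1+o(1))m/N$.

In both cases, the scores within a class are i.i.d. with law $\mu$, so $D=\sum_jD_j=\gamma$. Since $v/\epsilon\to0$ and $c(\epsilon)\to1$, either part of Theorem 2 gives the upper bound in (8). Unbalanced splits add at most $16/N$, which is of lower order. ∎
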